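# One BFGS Step per Smoothing Parameter: Local Linear Convergence at Degenerate Solutions of Programs with Second-Order Cone Complementarity Constraints, and Polynomial Path-Following

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smoothing method can be run with a single BFGS step for each term of a geometric sequence of parameters. Near a degenerate solution, the curvature that the BFGS matrix must learn is unbounded. We prove that the iterates nevertheless keep up with the path of minimizers, provided that they start near it, the initial matrix is not too large, and the ratio of the sequence is close enough to one.

For programs with linear second-order cone complementarity constraints and a Cartesian P matrix, we eliminate the lower-level variables and divide the smoothed objective by the parameter. We obtain local R-linear convergence to every minimizer that satisfies linear independence, positivity of the upper-level multipliers, and second-order sufficiency. These conditions are generic and allow every type of degenerate block.

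For a ν-self-concordant barrier on a bounded domain in ℝⁿ, unmodified BFGS reaches accuracy ε in a number of steps polynomial in n, ν and log(1/ε). If the matrix is multiplied by 1 − 1/(2n) after each update, then O(n√ν) steps halve the barrier parameter. Both results follow from a general tracking theorem, under which the scaled method tolerates relative changes of order 1/n per step. This rate is optimal among deterministic first-order methods up to logarithmic factors.

**Key words:** *second-order cone complementarity, smoothing method, BFGS update, degeneracy, path-following*

**Mathematics Subject Classification:** *90C53, 90C33, 90C51, 65K05*

## 1 Introduction

We consider the mathematical program with second-order cone complementarity constraints (MPSOCC)

$$
\begin{array}{ll}
\underset{x,y,z}{\text{Minimize}} & f(x,y)\\
\text{subject to} & Ax\le b,\quad z=Nx+My+q,\quad \mathcal K\ni y\perp z\in\mathcal K .
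\end{array}\tag{1.1}
$$

Here $x\in\mathbb R^n$, $y,z\in\mathbb R^m$, and $f$ is of class $C^\infty$. The cone is $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_\ell}$, where $\mathcal K^{j}=\{(y_1,y_2)\in\mathbb R\times\mathbb R^{j-1}\mid\|y_2\|\le y_1\}$ and $\mathcal K^1=\mathbb R_+$. A feasible point is *degenerate* if $y+z\notin\operatorname{int}\mathcal K$.

Smoothing methods replace the complementarity condition by a smooth equation with a parameter $\mu>0$. Yan and Fukushima [21] analyzed the limits of exact stationary points of the smoothed problems. Yamamura, Okuno, Hayashi and Fukushima [20], extending [4], proposed to take only one SQP step for each $\mu_k=\beta^k\mu_0$, and implemented this with a damped BFGS update. Their theorem assumes a nondegenerate limit and bounded, uniformly positive definite quasi-Newton matrices. Yet up to 26% of the runs in their Table 2 ended at degenerate points. Near such points the smoothed problems can have curvature of order $1/\mu$. This raises the question studied here: *can one BFGS step per parameter keep up with a prescribed schedule while the curvature grows without bound?*

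The convergence theory of BFGS, from Powell [12] and Byrd and Nocedal [3] to the nonasymptotic bounds of [7, 14], concerns one fixed function. It bounds the total number of unproductive steps through a potential containing $-\log\det B$, where $B$ is the quasi-Newton matrix measured against the true curvature. If the curvature grows in directions that are not being explored, this potential grows as well. Arbitrarily long runs of unproductive steps are then not excluded, and a prescribed schedule does not wait for them to end. Work on BFGS for nonsmooth functions [9, 19] also treats a fixed objective.

Known quasi-Newton interior-point methods avoid the question. The method of [1] uses the exact barrier curvature and an inner loop, and that of [6] alternates with Newton steps. Vladu [17] uses only gradients of the barrier, with a specially designed preconditioner and inner iterations. We know of no earlier guarantee for a single BFGS step per parameter when the matrix must learn all the curvature.

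We prove the following. Statements 1–3 assume a starting point near the path of minimizers and an upper bound on the initial matrix. Nothing is assumed about the later matrices.

1. **Tracking** (Theorem 6.2, Corollary 6.3). Consider functions that are well conditioned near their minimizers in some unknown metrics. If the minimizers, gradients and metrics change by a sufficiently small multiple of $1/n$ per step, then BFGS with the scaling factor $1-1/(2n)$ follows the minimizers indefinitely. Unscaled BFGS is covered under a further condition on past curvature.

2. **Degenerate solutions** (Theorem 6.4). Let $M$ be a Cartesian P matrix, and let $F_\mu$ be the smoothed objective after elimination of $y$ and $z$. Unmodified BFGS applied to $F_{\mu_k}/\mu_k$, with any fixed $\beta$ close enough to one, converges locally and R-linearly to every regular minimizer of (1.1). Regularity (Definition 3.1) is generic and allows degeneracy. Without the division by $\mu_k$, a suitable $\beta$ gives accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps.

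3. **Polynomial complexity** (Theorem 7.1). For any self-concordant barrier on a bounded domain, unmodified BFGS with one step per barrier parameter is a path-following method with a polynomial iteration bound.

4. **Optimality** (Theorem 7.2). Up to logarithmic factors, no deterministic first-order method tolerates faster changes than those in statement 1 at the same cost per step.

The main new tool is Lemma 6.1. It bounds the length of *each* unproductive run, however small the eigenvalues of $B$ are. Its potential is $\log\det(B+\varepsilon_0I+Tgg^\top)$, where $g$ is the current gradient.

The result for (1.1) is local, and it concerns a reduced-space version of the method of [20]. The differences are listed in Section 5. Statement 3 is a guarantee for the standard update, and does not improve the gradient counts of specialized methods such as [17].

Section 2 collects preliminaries. Section 3 defines regular minimizers, and Section 4 describes the smoothed objective near them. Section 5 states the algorithm, Section 6 analyzes its convergence, and Section 7 treats complexity. Section 8 concludes.

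We write $y^i$ for the $i$-th block of $y$ and $\|\cdot\|$ for the Euclidean norm. The symbol $\preceq$ denotes the order of symmetric matrices, and "smooth" means $C^\infty$. The letter $C$ denotes positive constants that may change from line to line. In the results on (1.1) they may depend on the problem. Elsewhere they depend only on the two line-search parameters.

## 2 Preliminaries

### 2.1 Spectral Factorization and Smoothing

For $y=(y_1,y_2)$ in a single block, let $Jy=(y_1,-y_2)$. For $y$ in the interior of the cone, let $y^{-1}=Jy/(y^\top Jy)$. On a product of cones the inverse is taken blockwise. In each block, $y\mapsto-y^{-1}$ is monotone, since it is the gradient of the convex function $-\frac12\log(y^\top Jy)$.

For a unit vector $u$, put $e_u=\frac12(1,u)$. In a block of dimension at least two, every vector has a spectral factorization $y=pe_u+p'e_{-u}$ with $p,p'=y_1\pm\|y_2\|$. If $p,p'>0$, then $y^{-1}=e_u/p+e_{-u}/p'$.

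We smooth with the function $(t+\sqrt{t^2+4})/2$ used in the experiments of [20]. The resulting smoothed natural residual [5] vanishes exactly when

$$
y\in\operatorname{int}\mathcal K,\qquad z=\mu^2y^{-1}.\tag{2.1}
$$

**Lemma 2.1.** *Let $\mathcal K_0$ be a product of second-order cones, and let $\lambda,\lambda'\in\operatorname{int}\mathcal K_0$. Then $a\mapsto\lambda^\top a+\lambda'^\top a^{-1}$ has a unique minimizer on $\operatorname{int}\mathcal K_0$, and its Hessian there is positive definite.*

*Proof.* It suffices to treat one cone. Use the coordinates $a=\varrho(\sqrt{1+\|w\|^2},w)$ with $\varrho>0$. The function becomes
$$
l_1\sqrt{1+\|w\|^2}+l_2^\top w,\qquad l=\varrho\lambda+\varrho^{-1}J\lambda'\in\operatorname{int}\mathcal K_0 .
$$
For fixed $\varrho$, it has a positive definite Hessian in $w$ and attains the minimum value $(l^\top Jl)^{1/2}$. Moreover,
$$
l^\top Jl=\varrho^2\lambda^\top J\lambda+2\lambda^\top\lambda'+\varrho^{-2}\lambda'^\top J\lambda'
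$$
has a unique minimizer in $\varrho>0$, with positive second derivative. The assertion on the full Hessian follows by taking a Schur complement. □

### 2.2 Cartesian P Matrices

The matrix $M$ is a *Cartesian P matrix* if every $v\ne0$ has a block with $(v^i)^\top(Mv)^i>0$. By compactness, there is then $\alpha>0$ such that

$$
\max_i\,(v^i)^\top(Mv)^i\ge\alpha\|v\|^2\qquad(v\in\mathbb R^m).\tag{2.2}
$$

**Proposition 2.2.** *Let $M$ be a Cartesian P matrix. For every $\mu>0$ and $x$, system (2.1) with $z=Nx+My+q$ has a unique solution $y_\mu(x)$, which is smooth in $x$. If $(\bar x,\bar y,\bar z)$ is feasible for (1.1), then*
$$
\|y_\mu(x)-\bar y\|\le C(\mu+\|x-\bar x\|).\tag{2.3}
$$

*Proof.* Let $R(y)=My-\mu^2y^{-1}$ on $\operatorname{int}\mathcal K$. Blockwise monotonicity and (2.2) give $\|R(y)-R(y')\|\ge\alpha\|y-y'\|$. Thus $R$ is injective, its Jacobian is nonsingular, and its image is open. If $R(y)$ converges along a sequence, then $y$ converges and $y^{-1}$ stays bounded, so the limit lies in $\operatorname{int}\mathcal K$. Hence the image is also closed, and $R$ is a diffeomorphism onto $\mathbb R^m$.

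For $y=y_\mu(x)$ and $v=y-\bar y$, we have $(v^i)^\top(z^i-\bar z^i)\le(y^i)^\top z^i=\mu^2$. Since $z-\bar z=Mv+N(x-\bar x)$, inequality (2.2) gives $\alpha\|v\|^2\le\mu^2+\|v\|\,\|N(x-\bar x)\|$. This proves (2.3). □

We define the smoothed objective by

$$
F_\mu(x)=f(x,y_\mu(x))-\mu\sum_j\log(b-Ax)_j\tag{2.4}
$$

when $Ax<b$, and by $F_\mu(x)=+\infty$ otherwise.

## 3 Local Reformulation of MPSOCC and Regular Minimizers

Fix a feasible point $(\bar x,\bar y,\bar z)$, and let $\mathcal I$ index the active inequalities in $A\bar x\le b$. Up to interchanging $y^i$ and $z^i$, every block has one of four types. We parametrize each type as follows, where $\kappa$ will stand for $\mu^2$.

- **(I)** If $\bar y^i\in\operatorname{int}\mathcal K^{m_i}$ and $\bar z^i=0$, put $y^i=\pi^i$ and $z^i=\kappa(\pi^i)^{-1}$.
- **(II)** If $\bar y^i$ and $\bar z^i$ are both nonzero, put $y^i=pe_u+(\kappa/p')e_{-u}$ and $z^i=(\kappa/p)e_u+p'e_{-u}$, with $\pi^i=(p,p',u)$.
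- **(III)** If $\bar y^i$ is a nonzero boundary point and $\bar z^i=0$, put $y^i=pe_u+a^ie_{-u}$ and $z^i=(\kappa/p)e_u+a'^ie_{-u}$, with $\pi^i=(p,u)$ and $a^i,a'^i\in\mathbb R$.
- **(IV)** If $\bar y^i=\bar z^i=0$, put $y^i=a^i$ and $z^i=a'^i$, with $a^i,a'^i\in\mathbb R^{m_i}$.

Here $p,p'>0$, and $u$ ranges over the unit sphere. Types (III) and (IV) are the degenerate ones. Let $\mathcal K_0\subset\mathbb R^d$ be the product with a factor $\mathbb R_+$ for each block of type (III) and a factor $\mathcal K^{m_i}$ for each block of type (IV).

The formulas define a smooth map $(y,z)=\Gamma(\pi,a,a',\kappa)$, where $\pi$ lies in a manifold of dimension $m-d$. At the base point $(\bar\pi,0,0,0)$, this map is an immersion in $(\pi,a,a')$. The spectral factorization gives two descriptions near $(\bar y,\bar z)$, with parameters near the base point:

- Complementary pairs are exactly the points $\Gamma(\pi,a,a',0)$ with $\mathcal K_0\ni a\perp a'\in\mathcal K_0$.
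- For small $\mu>0$, the solutions of (2.1) are exactly the points $\Gamma(\pi,a,a',\mu^2)$ with $a\in\operatorname{int}\mathcal K_0$ and $a'=\mu^2a^{-1}$.

With a slack vector $h$, the remaining relevant constraints are

$$
z-Nx-My=q,\qquad A_{\mathcal I}x+h=b_{\mathcal I},\qquad\text{where }(y,z)=\Gamma(\pi,a,a',\kappa).\tag{3.1}
$$

Suppose that the derivative of these equations in $(x,\pi)$ is surjective at the base point. Their solutions then form a manifold with local coordinates $(v,a,a',h,\kappa)$ centered at zero, where $v\in\mathbb R^{n'}$ and $n'=n-d-|\mathcal I|$. In these coordinates we write
$$
x=X(v,a,a',h,\kappa),\qquad f(x,y)=\varphi(v,a,a',h,\kappa).
$$

**Definition 3.1** (Regular minimizer). The point $(\bar x,\bar y,\bar z)$ is a *regular minimizer* if the following hold.

- **(R1)** The derivative of (3.1) in $(x,\pi)$ is surjective at the base point.
- **(R2)** $\nabla_v\varphi(0)=0$ and $\nabla^2_{vv}\varphi(0)\succ O$.
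- **(R3)** The vectors $\lambda=\nabla_a\varphi(0)$ and $\lambda'=\nabla_{a'}\varphi(0)$ lie in $\operatorname{int}\mathcal K_0$, and $\lambda''=\nabla_h\varphi(0)>0$.

These conditions express linear independence, second-order sufficiency, and positivity of the upper-level multipliers. See [18] for stationarity concepts for MPSOCC. The next proposition adapts the genericity arguments of [8, 16].

**Proposition 3.2.** *Fix $f,A,N,M$. For almost every $(q,b)$, and then for almost every $c\in\mathbb R^{n+m}$, all local minimizers of (1.1) with objective $f(x,y)+c^\top(x,y)$ are regular.*

*Proof.* There are finitely many choices of block types and of $\mathcal I$, so we fix one. By Sard's theorem, almost every $(q,b_{\mathcal I})$ is a regular value of
$$
(x,\pi)\mapsto(z-Nx-My,\;A_{\mathcal I}x),\qquad(y,z)=\Gamma(\pi,0,0,0).
$$
This gives (R1). Cover the feasible points of this type by countably many coordinate systems as above.

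At $a=a'=0$, $h=0$, $\kappa=0$, the map $(v,a,a',h)\mapsto(x,y)$ is an immersion, because $(x,y)$ determines $z$ and $h$ affinely. Hence
$$
(v,c)\mapsto\nabla_{(v,a,a',h)}\varphi(v,0,0,0,0)
$$
is a submersion. The boundary of $\mathcal K_0\times\mathcal K_0\times\mathbb R_+^{\mathcal I}$ is a finite union of manifolds $Z$ of positive codimension. By parametric transversality, for almost every $c$ the above map of $v$ is transversal to $\{0\}\times\mathbb R^{2d+|\mathcal I|}$ and to every $\{0\}\times Z$. It therefore misses the latter sets, whose codimension exceeds $n'$.

Consequently, whenever $\nabla_v\varphi=0$, the matrix $\nabla_{vv}^2\varphi$ is nonsingular and $(\lambda,\lambda',\lambda'')$ is not on that boundary. At a local minimizer, $\nabla_v\varphi=0$ and $\nabla^2_{vv}\varphi\succeq O$. Moving one of $a,a',h$ into its cone preserves feasibility, so $\lambda,\lambda'\in\mathcal K_0$ and $\lambda''\ge0$. Conditions (R2) and (R3) follow. □

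**Example 3.3.** Take $M=I$, $N=-I$, $q=0$, no inequalities, and $f=\lambda^\top y+\lambda'^\top(y-x)$ with $\lambda,\lambda'\in\operatorname{int}\mathcal K$. Then $x=a-a'$ and $\varphi=\lambda^\top a+\lambda'^\top a'$. The origin is a regular minimizer at which every block is degenerate.

## 4 The Smoothed Objective near a Regular Minimizer

For nonnegative complementarity, the path of smoothed minimizers was studied in [2, 15]. We need to control $F_\mu$ on a whole neighborhood of this path. Since BFGS is invariant only under affine changes of variables, the description must use affine coordinates.

**Proposition 4.1.** *Let $M$ be a Cartesian P matrix and $(\bar x,\bar y,\bar z)$ a regular minimizer. There exist an open ball $\mathcal U$ centered at $\bar x$, a nonsingular matrix $[V\ \ U]$ with $V\in\mathbb R^{n\times n'}$, a point $\bar\xi$, and a smooth function $G(\xi,t)$ near $(\bar\xi,0)$ with the following properties. Put*
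$$
\mu=t^2,\qquad D_t=[\,tV\ \ t^2U\,],\qquad F^0_\mu=f(\bar x,\bar y)-|\mathcal I|\,\mu\log\mu .
$$

(a) *For $\xi$ near $\bar\xi$ and small $t>0$, we have $F_\mu(\bar x+D_t\xi)=F^0_\mu+\mu G(\xi,t)$.*

(b) *$\nabla_\xi G(\bar\xi,0)=0$ and $\nabla^2_{\xi\xi}G(\bar\xi,0)\succ O$.*

(c) *For every neighborhood $W$ of $\bar\xi$ there is $c_W>0$ such that, for all small $t>0$,*
$$
F_\mu(\bar x+D_t\xi)\ge F_\mu^0+\mu\big(G(\bar\xi,0)+c_W\big)\quad\text{whenever }\xi\notin W\text{ and }\bar x+D_t\xi\in\mathcal U .
$$

*Proof.* **Step 1: nonlinear coordinates.** For $w=(v,a,h)$ in $\mathcal W=\mathbb R^{n'}\times\operatorname{int}\mathcal K_0\times\mathbb R^{\mathcal I}_{++}$, put
$$
S(w,t)=(tv,\;t^2a,\;t^2a^{-1},\;t^2h,\;t^4),\qquad x(w,t)=X(S(w,t)).
$$
For $t>0$, the corresponding $y$ is $y_\mu(x(w,t))$. Conversely, fix any small neighborhood of zero. By (2.3), if $\mathcal U$ and $t$ are small enough, every $x\in\mathcal U$ with $Ax<b$ equals some $x(w,t)$ with $S(w,t)$ in that neighborhood.

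We have $F_\mu(x(w,t))=F^0_\mu+\mu\hat G(w,t)$, where
$$
\hat G(w,t)=\frac{\varphi(S(w,t))-\varphi(0)}{t^2}-\sum_{j\in\mathcal I}\log h_j-\sum_{j\notin\mathcal I}\log(b-Ax(w,t))_j .
$$
By (R2), the numerator and its first derivative in $t$ vanish at $t=0$. Taylor's formula with integral remainder extends $\hat G$ smoothly to a neighborhood of $\mathcal W\times\{0\}$, with
$$
\hat G(w,0)=\tfrac12v^\top\nabla^2_{vv}\varphi(0)v+\lambda^\top a+\lambda'^\top a^{-1}+\lambda''^\top h-\sum_{j\in\mathcal I}\log h_j+\text{constant}.
$$
By Lemma 2.1, this function has a unique minimizer $\bar w=(0,\bar a,\bar h)$, with positive definite Hessian.

While $S(w,t)$ stays in a small neighborhood of zero, (R2), (R3) and Taylor's formula also give
$$
\hat G(w,t)\ge C^{-1}\big(\|v\|^2+\|a\|+\|a^{-1}\|+\|h\|\big)-\sum_{j\in\mathcal I}\log h_j-C .
$$
Choose $\mathcal U$ to match this neighborhood. The right side has compact sublevel sets in $\mathcal W$, and $\hat G(\cdot,t)\to\hat G(\cdot,0)$ uniformly on compact sets. Thus, outside any neighborhood of $\bar w$, the value $\hat G(w,t)$ exceeds $\hat G(\bar w,0)$ by a fixed positive amount for all small $t$.

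**Step 2: the matrices $V$ and $U$.** Let subscripts on $X$ denote derivatives at zero. Put $V=X_v$, and let $U$ be the derivative at $(\bar a,\bar h)$ of
$$
(a,h)\mapsto X_aa+X_{a'}a^{-1}+X_hh .
$$
The matrix $[V\ \ U]$ is square. Suppose that it annihilates $(\dot v,\dot a,\dot h)$. Let $\dot a'$ be the derivative of the inverse map at $\bar a$ in the direction $\dot a$. By monotonicity, $(\dot a^i)^\top\dot a'^i\le0$ in every degenerate block.

Differentiate (3.1) at the base point along $(\dot v,\dot a,\dot a',\dot h,0)$. This gives $\dot x=0$, $\dot h=0$ and $\dot z=M\dot y$. For the four block types, $(\dot y^i)^\top\dot z^i$ equals, respectively,
$$
0,\qquad-\tfrac14pp'\|\dot u\|^2,\qquad\tfrac12\dot a^i\dot a'^i,\qquad(\dot a^i)^\top\dot a'^i .
$$
All four are nonpositive, so (2.2) forces $\dot y=\dot z=0$. Since $\Gamma$ is an immersion, $\dot\pi=0$ and $\dot a=\dot a'=0$. The whole tangent vector vanishes, and hence $\dot v=0$. Thus $[V\ \ U]$ is nonsingular.

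**Step 3: affine coordinates.** We can write $x(w,t)-\bar x=tVv+t^2R(w,t)$, where $R$ is smooth and
$$
R(w,0)=\tfrac12X_{vv}[v,v]+X_aa+X_{a'}a^{-1}+X_hh .
$$
Decompose $R=VR_1+UR_2$. Then
$$
\Xi(w,t):=D_t^{-1}(x(w,t)-\bar x)=\big(v+tR_1(w,t),\;R_2(w,t)\big)
$$
is smooth at $t=0$, and its derivative in $w$ at $(\bar w,0)$ is the identity. Put $\bar\xi=\Xi(\bar w,0)$. By the inverse function theorem, the equation $G(\Xi(w,t),t)=\hat G(w,t)$ defines a smooth function $G$ near $(\bar\xi,0)$. Statements (a)–(c) now follow from Step 1. □

## 5 Algorithm

We state the method for an arbitrary sequence of functions $f_k:\mathbb R^n\to\mathbb R\cup\{+\infty\}$.

**Algorithm 1.**

**Step 0:** Choose $\sigma,\rho\in(0,1)$, a scaling factor $\theta>0$, a point $x^0$ and a symmetric matrix $B_0\succ O$. Set $k:=0$.

**Step 1:** Compute $g^k=\nabla f_k(x^k)$. If $g^k=0$, put $s^k=0$, $\tau_k=1$, $x^{k+1}=x^k$, $B_{k+1}=\theta B_k$, and go to Step 4. Otherwise put $d^k=-B_k^{-1}g^k$.

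**Step 2:** Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ such that
$$
f_k(x^k+\tau d^k)\le f_k(x^k)+\sigma\tau(g^k)^\top d^k .
$$
Put $s^k=\tau_kd^k$ and $x^{k+1}=x^k+s^k$.

**Step 3:** Choose $\omega_k\in[4/5,1]$. Put $\gamma^k=\nabla f_k(x^{k+1})-g^k$ and $\zeta^k=\omega_k\gamma^k+(1-\omega_k)B_ks^k$, and set
$$
B_{k+1}=\theta\left(B_k-\frac{B_ks^k(B_ks^k)^\top}{(s^k)^\top B_ks^k}+\frac{\zeta^k(\zeta^k)^\top}{(s^k)^\top\zeta^k}\right).\tag{5.1}
$$

**Step 4:** Increase $k$ by one and return to Step 1.

The choice $\theta=\omega_k=1$ is unmodified BFGS. Powell's damping rule [13], which is used in [20], yields $\omega_k\in[4/5,1]$ whenever $(s^k)^\top\gamma^k>0$. It is therefore covered by all results below.

For $f_k=F_{\mu_k}$, the direction $d^k$ is the $x$-part of an SQP step whose quadratic term acts on $x$ alone. The method differs from that of [20] in four further respects:

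- The smoothed lower-level equation is solved at each trial point.
- The inequalities $Ax\le b$ enter through a barrier.
- Both gradients in $\gamma^k$ use the same parameter.
- A scaling factor $\theta$ is allowed.

The following assumption concerns the indices $0\le k\le K$, where $K=\infty$ is allowed. Its points and matrices are not known to the algorithm.

**Assumption 1.** There are points $\hat x^k$, matrices $H_k\succ O$, and numbers $r>0$, $\delta\in(0,1/32]$ and $\Lambda\ge1$ with the following properties. Write
$$
\|v\|_k=(v^\top H_kv)^{1/2},\qquad\|v\|_k^*=(v^\top H_k^{-1}v)^{1/2},\qquad E_k=\{x\mid\|x-\hat x^k\|_k\le r\}.
$$

(a) The function $f_k$ is $C^2$ near $E_k$, with $\nabla f_k(\hat x^k)=0$ and $\frac12H_k\preceq\nabla^2f_k\preceq2H_k$ on $E_k$. Outside $E_k$, we have $f_k\ge f_k(\hat x^k)+r^2/4$.

(b) For $k<K$, we have $e^{-\delta}H_k\preceq H_{k+1}\preceq e^{\delta}H_k$ and $\|\hat x^{k+1}-\hat x^k\|_k\le\delta r$. Moreover, $\|\nabla f_{k+1}-\nabla f_k\|_k^*\le\delta r$ on $E_k\cap E_{k+1}$.

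(c) We have $1-1/(2n)\le\theta\le e^\delta$, and
$$
\theta^k\operatorname{tr}(H_k^{-1}B_0)+\sum_{j<k}\theta^{k-j}\lambda_{\max}(H_k^{-1}H_j)\le\Lambda .
$$

For convex $f_k$, the last requirement in (a) follows from the others. Condition (c) limits the past curvature that the matrix can retain. No bound is placed on the condition number of $H_k$.

Dividing $f_k$, $H_k$ and $B_k$ by $r^2$ leaves the iterates unchanged. We therefore take $r=1$ in the two propositions below and in Lemma 6.1. Put
$$
\Delta_k=f_k(x^k)-f_k(\hat x^k),\qquad\chi_k=\frac1{(g^k)^\top B_k^{-1}g^k},
$$
with $\chi_k=0$ if $g^k=0$. The term subtracted in (5.1) equals $\chi_kg^k(g^k)^\top$.

**Proposition 5.1** (One iteration). *Let Assumption 1 hold. Suppose that $k<K$, $B_k\succ O$ and $\Delta_k\le1/16$. Then iteration $k$ is well defined, $B_{k+1}\succ O$, and $x^{k+1}\in E_k\cap E_{k+1}$. Moreover:*

(a) *$\Delta_k\le(\|g^k\|_k^*)^2\le1$;*

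(b) *$\gamma^k=\bar H_ks^k$ for a symmetric matrix with $\frac12H_k\preceq\bar H_k\preceq2H_k$;*

(c) *$\|s^k\|_k^2\le4|(g^k)^\top s^k|$, and if $\tau_k<1$, then $|(g^k)^\top s^k|\le C\|s^k\|_k^2$;*

(d) *$\Delta_{k+1}\le\Delta_k-\sigma|(g^k)^\top s^k|+\delta$.*

*Proof.* We omit the index on $g$ and $s$. By Assumption 1(a), every $x$ with $f_k(x)\le f_k(\hat x^k)+1/16$ satisfies $\|x-\hat x^k\|_k\le1/2$. This applies to $x^k$. The line search terminates because $d^k$ is a descent direction, so it applies to $x^{k+1}$ as well. The Hessian bounds give (a) and (b). For $s\neq0$ we get $s^\top\zeta^k>0$, and hence $B_{k+1}\succ O$.

The first inequality in (c) follows from $0\ge f_k(x^{k+1})-f_k(x^k)\ge g^\top s+\frac14\|s\|_k^2$. If $\tau_k<1$, then the step $\tilde s=s/\rho$ was rejected. If $x^k+\tilde s\in E_k$, the upper Hessian bound gives $(1-\sigma)|g^\top\tilde s|\le\|\tilde s\|_k^2$. Otherwise $\|\tilde s\|_k\ge1/2$, and (a) gives $|g^\top\tilde s|\le\|\tilde s\|_k\le2\|\tilde s\|_k^2$. This proves (c).

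Finally, $\|x^{k+1}-\hat x^{k+1}\|_k\le1/2+\delta$, and both points lie in $E_k\cap E_{k+1}$. Integrating $\nabla f_{k+1}-\nabla f_k$ between them gives
$$
\Delta_{k+1}\le f_k(x^{k+1})-f_k(\hat x^{k+1})+\delta\le f_k(x^{k+1})-f_k(\hat x^k)+\delta .
$$
The Armijo condition now gives (d). □

The next estimate is Powell's trace argument [12], written in a moving metric.

**Proposition 5.2** (Trace bound). *Under the hypotheses of Proposition 5.1, every $H\succ O$ satisfies*
$$
\operatorname{tr}(H^{-1}B_{k+1})\le\theta\Big(\operatorname{tr}(H^{-1}B_k)-\tfrac45\chi_k(g^k)^\top H^{-1}g^k+2\lambda_{\max}(H^{-1}H_k)\Big).\tag{5.2}
$$
*Consequently, if $k\le K$ and $\Delta_j\le1/16$ for all $j<k$, then $\operatorname{tr}(H_k^{-1}B_k)\le2\Lambda$.*

*Proof.* We may assume $g^k\ne0$, and we omit indices. The function $(v,t)\mapsto v^\top H^{-1}v/t$ is convex for $t>0$, so
$$
\frac{\zeta^\top H^{-1}\zeta}{s^\top\zeta}\le\omega\frac{\gamma^\top H^{-1}\gamma}{s^\top\gamma}+(1-\omega)\chi\,g^\top H^{-1}g .
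$$
By Proposition 5.1(b), the quotient on the right is at most $2\lambda_{\max}(H^{-1}H_k)$. Taking traces in (5.1) gives (5.2). For the last assertion, apply (5.2) at all earlier iterations with $H=H_k$, and use Assumption 1(c). □

## 6 Convergence Analysis

### 6.1 The Tracking Theorem

Define
$$
\mathcal N(\Lambda)=\sqrt\Lambda+n\log(2+\Lambda/n).
$$
The following lemma shows that the error cannot stay at a fixed level for much longer than $\mathcal N(\Lambda)$ iterations. It uses no lower bound on the quasi-Newton matrices.

**Lemma 6.1.** *Let Assumption 1 hold with $r=1$. Let $0\le k_0<k_1\le K$, and suppose that $P=k_1-k_0\le1/(32\delta)$. If $\Delta_k\le1/16$ for all $k<k_1$, and $\Delta_k\ge1/32$ for $k_0\le k<k_1$, then $P\le C\mathcal N(\Lambda)$.*

*Proof.* By affine invariance we may assume $H_{k_0}=I$. Unless stated otherwise, sums run over $k_0\le k<k_1$.

**Step 1: summed estimates.** On this range, $e^{-1/32}I\preceq H_k\preceq e^{1/32}I$. Proposition 5.1 and Assumption 1(b) give
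$$
\|g^k\|^2\ge\tfrac1{36},\qquad(s^k)^\top\zeta^k\ge\tfrac14\|s^k\|^2,\qquad\|g^{k+1}-g^k\|\le3\|s^k\|+2\delta ,
$$
and also $\|g^{k_1}\|\le C$. Sum Proposition 5.1(d), and use part (c) and $P\delta\le1/32$. We obtain
$$
\sum|(g^k)^\top s^k|+\sum\|s^k\|^2+\sum\|g^{k+1}-g^k\|^2\le C.\tag{6.1}
$$
Next apply (5.2) with $H=I$ and $\theta\le e^\delta$. Divide by $e^{\delta(k+1-k_0)}$ and sum. Since $\operatorname{tr}B_{k_0}\le2\Lambda$, we obtain
$$
\operatorname{tr}B_{k_1}+\sum\chi_k\le C(\Lambda+P).\tag{6.2}
$$

**Step 2: unit steps.** If $\tau_k=1$, then $|(g^k)^\top s^k|=1/\chi_k$. By the Cauchy–Schwarz inequality, (6.1) and (6.2), the number $P_1$ of such steps satisfies $P_1^2\le C(\Lambda+P)$. If $P_1\ge P/2$, this gives $P\le C\sqrt\Lambda$, and we are done. We may therefore assume that $\tau_k<1$ for at least half of the indices.

**Step 3: the potential.** Put
$$
\varepsilon_0=10^{-4},\qquad T=\frac1P\sum\chi_k,\qquad Z_k=B_k+\varepsilon_0I+Tg^k(g^k)^\top .
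$$
By (6.2), $0<T\le C(1+\Lambda/P)$. Fix $k$ and omit it from $g,s,\zeta$. We pass from $Z_k$ to $Z_{k+1}$ in four moves.

First, let $Z'=Z_k-\chi_kgg^\top$. The matrix $B_k-\chi_kgg^\top$ is positive semidefinite and annihilates $s$. In particular $Z'\succ Tgg^\top$, so $g^\top Z'^{-1}g\le1/T$ and
$$
\det Z_k\le(1+\chi_k/T)\det Z'.\tag{6.3}
$$

Second, let $Z''=Z'+\zeta\zeta^\top/(s^\top\zeta)$, and put $\eta_k=\log(\det Z''/\det Z')\ge0$. The Cauchy–Schwarz inequality gives $\zeta^\top Z'^{-1}\zeta\ge(s^\top\zeta)^2/(s^\top Z's)$. Hence
$$
e^{\eta_k}\ge\frac{s^\top\zeta}{s^\top Z's}=\frac{s^\top\zeta}{\varepsilon_0\|s\|^2+T(g^\top s)^2}.
$$
If $\tau_k<1$, Proposition 5.1(c) gives $(g^\top s)^2\le C\|s\|^4$. In that case,
$$
\eta_k\ge\log\frac1{4(\varepsilon_0+CT\|s\|^2)}\ge\log2500-CT\|s\|^2.\tag{6.4}
$$

Third, let $Y=B_{k+1}+\varepsilon_0I$. Then $Y+Tgg^\top\succeq\min\{\theta,1\}Z''$. Since $(1-\frac1{2n})^n\ge\frac12$,
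$$
\det Z''\le2\det(Y+Tgg^\top).\tag{6.5}
$$

Fourth, we replace $g$ by $g^{k+1}$. Since $Y\succeq\varepsilon_0I$,
$$
1+Tg^\top Y^{-1}g\le2\big(1+T(g^{k+1})^\top Y^{-1}g^{k+1}\big)\big(1+T\|g^{k+1}-g\|^2/\varepsilon_0\big).
$$
Multiplying by $\det Y$ yields
$$
\det(Y+Tgg^\top)\le2\big(1+T\|g^{k+1}-g\|^2/\varepsilon_0\big)\det Z_{k+1}.\tag{6.6}
$$

Combining (6.3), (6.5) and (6.6), we get
$$
\log\frac{\det Z_{k+1}}{\det Z_k}\ge\eta_k-\log4-\frac{\chi_k}T-CT\|g^{k+1}-g^k\|^2 .
$$

**Step 4: conclusion.** Sum this inequality. Use (6.4) for the steps with $\tau_k<1$, and $\eta_k\ge0$ for the others. By (6.1) and the definition of $T$,
$$
\log\frac{\det Z_{k_1}}{\det Z_{k_0}}\ge P\big(\tfrac12\log2500-\log4-1\big)-CT\ge P-CT .
$$
On the other hand, $\det Z_{k_0}\ge\varepsilon_0^n$, while (6.2) gives $\operatorname{tr}Z_{k_1}\le n\varepsilon_0+C(\Lambda+P)$. The arithmetic–geometric mean inequality therefore yields
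$$
P\le C(1+\Lambda/P)+n\log\big(1+C(\Lambda+P)/n\big).
$$
We may assume $P\ge\sqrt\Lambda$. Using $\log(1+t+t')\le\log(1+t)+\sqrt{t'}$ for $t,t'\ge0$, we obtain $P\le C\mathcal N(\Lambda)+C\sqrt{nP}$. This implies the assertion. □

**Theorem 6.2** (Tracking). *There is $c_0\in(0,1/32]$, depending only on $\sigma$ and $\rho$, with the following property. Suppose that Assumption 1 holds, and that*
$$
\delta\,\mathcal N(\Lambda)\le c_0,\qquad\Delta_0\le r^2/32.\tag{6.7}
$$
*Then Algorithm 1 is well defined, and $\Delta_k\le r^2/16$ and $x^k\in E_k$ for all $k\le K$. The first $k$ iterations use at most $2k$ gradients, and their number of function values is at most*
$$
C\big((k+n)\log(2\Lambda)+|\log\det(B_0^{-1}H_0)|\big).\tag{6.8}
$$

*Proof.* Take $r=1$. Suppose that $k_1$ is the first index with $\Delta_{k_1}>1/16$, and put $P=\lfloor1/(32\delta)\rfloor\ge1/(64\delta)$. Before $k_1$, the error increases by at most $\delta$ per iteration. Hence $k_1>P$, and $\Delta_k\ge1/32$ for $k_1-P\le k<k_1$. Lemma 6.1 gives $1\le C\delta\mathcal N(\Lambda)$, which is false if $c_0$ is small enough.

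To count function values, recall that for a nonzero step
$$
\frac{\det B_{j+1}}{\det B_j}=\theta^n\frac{(s^j)^\top\zeta^j}{(s^j)^\top B_js^j}.
$$
The numerator is at least $\frac25\|s^j\|_j^2$. The denominator is at most $2\Lambda\|s^j\|_j^2$ by Proposition 5.2. It also equals $\tau_j|(g^j)^\top s^j|$, which is at most $C\tau_j\|s^j\|_j^2$ when $\tau_j<1$. Thus $\det B_{j+1}\ge\det B_j/(C\Lambda\tau_j)$ at every iteration, including those with $g^j=0$. Since
$$
\log\det B_k\le n\log(2\Lambda)+\log\det H_0+n\delta k
$$
and $n\delta\le1$, the sum $\sum_{j<k}\log(1/\tau_j)$ is bounded by an expression of the form (6.8). This sum is proportional to the number of rejected trial points. □

With mild scaling, condition (c) is automatic.

**Corollary 6.3.** *Let $\theta=1-1/(2n)$, $B_0\preceq H_0$ and $\Delta_0\le r^2/32$. If Assumption 1(a) and (b) hold with $\delta\le c_0/(5n)$, then the conclusions of Theorem 6.2 hold with $\Lambda=5n$.*

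*Proof.* We have $H_j\preceq e^{\delta(k-j)}H_k$ for $j\le k$, and $\theta e^\delta\le e^{-1/(4n)}$. Hence the left side of the inequality in Assumption 1(c) is at most $n+4n$. Finally, $\mathcal N(5n)\le5n$. □

### 6.2 Convergence to Degenerate Solutions of MPSOCC

**Theorem 6.4.** *Let $M$ be a Cartesian P matrix, and let $(\bar x,\bar y,\bar z)$ be a regular minimizer of (1.1), degenerate or not. There exist an open ball $\mathcal U$ centered at $\bar x$ and constants $\bar\mu,c_1,C_1>0$ and $\bar\beta\in(0,1)$ with the following property.*

*Let $0<\mu_0\le\bar\mu$ and $O\prec B_0\preceq I$, and let $x^0\in\mathcal U$ satisfy*
$$
F_{\mu_0}(x^0)\le\inf_{\mathcal U}F_{\mu_0}+c_1\mu_0 .
$$
*Apply Algorithm 1 to $F_{\mu_k}$ with $\mu_k=\beta^k\mu_0$, rejecting trial points outside $\mathcal U$. Then, with $y^k=y_{\mu_k}(x^k)$, the estimates*
$$
\|x^k-\bar x\|+\|y^k-\bar y\|\le C_1\sqrt{\mu_k},\qquad|f(x^k,y^k)-f(\bar x,\bar y)|\le C_1\mu_k\tag{6.9}
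$$
*hold in each of the following cases:*

(a) *for all $k$, if $\bar\beta\le\beta<1$ and $\theta=\beta$;*

(b) *for all $k$, if $\bar\beta\le\beta<1$, $\theta=1$ and $n'=0$;*

(c) *for all $k\le K$, if $\theta=1$ and $\beta=e^{-L/K}$, where $L\ge1$ and $K\ge C_1L^2$.*

*If $\{x\mid Ax\le b\}$ is bounded and the minimizer is the unique global one, the rejection rule can be omitted.*

Case (a) is the same as applying BFGS without scaling to $F_{\mu_k}/\mu_k$. In case (c), the parameter falls by the factor $e^{-L}$ in $O(L^2)$ steps.

*Proof.* Let $f_k=F_{\mu_k}/\mu_k$ on the ball $\mathcal U$ of Proposition 4.1, and $f_k=+\infty$ elsewhere. The iterates are those of Algorithm 1 applied to $f_k$, with matrices $B_k/\mu_k$ and scaling factor $\theta'=\theta/\beta$. We verify Assumption 1 for this formulation, with $\beta\ge1/2$. All constants below are independent of $\mu_0$, $\beta$ and $k$.

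Put $Q=\nabla^2_{\xi\xi}G(\bar\xi,0)$. For small $t$, the function $G(\cdot,t)$ has a local minimizer $\xi(t)$ that depends smoothly on $t$, with $\xi(0)=\bar\xi$. Set
$$
t_k=\sqrt{\mu_k},\qquad\hat x^k=\bar x+D_{t_k}\xi(t_k),\qquad H_k=D_{t_k}^{-\top}QD_{t_k}^{-1}.
$$
Choose a closed ball $W$ about $\bar\xi$, in the norm defined by $Q$, on which $\frac12Q\preceq\nabla^2_{\xi\xi}G\preceq2Q$ for small $t$. Choose $r$ below half its radius, with $r^2/4<c_W/2$. For small $\bar\mu$, Assumption 1(a) holds. Indeed, the lower bound outside $E_k$ follows from convexity for $\xi\in W$, and from Proposition 4.1(c) for $\xi\notin W$. We take $c_1=r^2/32$.

Let $\Sigma=\operatorname{diag}(\beta^{1/2}I_{n'},\beta I_{n-n'})$, so that $D_{t_{k+1}}=D_{t_k}\Sigma$. In the coordinates $x=\bar x+D_{t_k}\xi$, the next function is $G(\Sigma^{-1}\xi,t_{k+1})$ plus a constant. Its minimizer is $\Sigma\xi(t_{k+1})$, and its metric is $\Sigma^{-1}Q\Sigma^{-1}$. Both $\|\Sigma-I\|$ and $|t_{k+1}-t_k|$ are at most $1-\beta$. By smoothness, Assumption 1(b) holds with $\delta=C(1-\beta)$. We enlarge $C$ so that $\theta'\in\{1,1/\beta\}$ is at most $e^\delta$.

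For $j\le k$, the matrix $H_j$ is represented in these coordinates by $\Sigma^{k-j}Q\Sigma^{k-j}$. Therefore
$$
H_j\preceq C\beta^{k-j}H_k,
$$
and $H_j\preceq C\beta^{2(k-j)}H_k$ if $n'=0$. Also $\|H_0^{-1}\|\le C\mu_0$, so $\operatorname{tr}(H_0^{-1}B_0/\mu_0)\le C$. It follows that Assumption 1(c) holds with $\Lambda=C/(1-\beta)$ in cases (a) and (b), and with $\Lambda=CK$ in case (c).

Since $n$ is fixed, $\mathcal N(\Lambda)\le C\sqrt\Lambda$. Thus $\delta\mathcal N(\Lambda)\le C\sqrt{1-\beta}$ in cases (a) and (b), and $\delta\mathcal N(\Lambda)\le CL/\sqrt K$ in case (c). Suitable choices of $\bar\beta$ and $C_1$ give (6.7). By Theorem 6.2, $x^k\in E_k$.

The first estimate in (6.9) follows from $\|D_t\|\le Ct$ and (2.3). The second holds because $\varphi(S(w,t))-\varphi(0)=O(t^2)$ uniformly for $w$ near $\bar w$.

For the last assertion, we claim that
$$
\liminf_{\mu\to0}\ \inf_{x\notin\mathcal U}F_\mu(x)>f(\bar x,\bar y).
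$$
The barrier term is at least $-C\mu$ on the bounded polyhedron, and $y_\mu(x)$ is bounded there by (2.3). If the claim failed, a convergent subsequence would give a feasible point of (1.1) with $x\notin\mathcal U$ and value at most $f(\bar x,\bar y)$. This contradicts uniqueness. On the other hand, $F_{\mu_k}=f(\bar x,\bar y)+O(\mu_k|\log\mu_k|)$ on $E_k$. For small $\bar\mu$, the Armijo test therefore already rejects every point outside $\mathcal U$. □

In Example 3.3 we have $n'=0$, so $\nabla^2F_{\mu_k}\succeq I/(C\mu_k)$ on $E_k$. Since $B_{k+1}s^k=\theta\zeta^k$, every nonzero step produces $\|B_{k+1}\|\ge1/(C\mu_k)$. Theorem 6.4 thus covers situations that an assumption of bounded matrices excludes.

## 7 Complexity

### 7.1 Self-Concordant Barriers

Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, with a $\nu$-self-concordant barrier $\Psi$, where $\nu\ge1$. Put $\Psi=+\infty$ outside $\Omega$. Let $x(\mu)$ minimize $c^\top x/\mu+\Psi(x)$, and let $\|\cdot\|_x$ be the norm defined by $\nabla^2\Psi(x)$. We use four standard facts [11, Sections 4.1 and 4.2].

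- **(S1)** If $\|x'-x\|_x\le t<1$, then $x'\in\Omega$ and $(1-t)^2\nabla^2\Psi(x)\preceq\nabla^2\Psi(x')\preceq(1-t)^{-2}\nabla^2\Psi(x)$.
- **(S2)** $\|\nabla\Psi(x)\|_x^*\le\sqrt\nu$.
- **(S3)** If $x'\in\Omega$ and $\nabla\Psi(x)^\top(x'-x)\ge0$, then $\|x'-x\|_x\le\nu+2\sqrt\nu$.
- **(S4)** $c^\top x(\mu)-\inf_\Omega c^\top x\le\nu\mu$.

**Theorem 7.1.** *Let $\varepsilon,\mu_0>0$ satisfy $L:=\log(2\nu\mu_0/\varepsilon)\ge1$. Apply Algorithm 1 to*
$$
f_k(x)=c^\top x/\mu_k+\Psi(x),\qquad\mu_k=e^{-kL/K}\mu_0 .
$$
*Suppose that $f_0(x^0)-\min f_0\le1/512$ and $O\prec B_0\preceq(\operatorname{diam}\Omega)^{-2}I$. There is a constant $C_2$, depending only on $\sigma$ and $\rho$, such that $x^K\in\Omega$ and $c^\top x^K-\inf_\Omega c^\top x\le\varepsilon$ in each of the following cases:*

(a) *$\theta=1-1/(2n)$ and $K\ge C_2\,n\sqrt\nu\,L$;*

(b) *$\theta=1$ and $K\ge C_2\big(n\sqrt\nu\,L\log(2n\nu L)+\nu^3L^2\big)$.*

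*Proof.* Take $\hat x^k=x(\mu_k)$, $H_k=\nabla^2\Psi(\hat x^k)$ and $r=1/4$. Property (S1) and convexity give Assumption 1(a). The open unit ball of $H_0$ about $\hat x^0$ lies in $\Omega$, so $B_0\preceq H_0$.

Put $h=L/K$. For large $C_2$, the number $h\sqrt\nu$ is as small as we wish. Differentiating $c/\mu+\nabla\Psi(x(\mu))=0$ shows that the path, parametrized by $\log\mu$, has speed at most $\sqrt\nu$ in the local norm. By (S1), its speed in the norm $\|\cdot\|_k$ is at most $\frac43\sqrt\nu$ while it stays in $E_k$. Hence
$$
\|\hat x^{k+1}-\hat x^k\|_k\le\tfrac43h\sqrt\nu .
$$
Also $\nabla f_{k+1}-\nabla f_k=-(e^h-1)\nabla\Psi(\hat x^k)$. By (S1) and (S2), Assumption 1(b) holds with $\delta=6h\sqrt\nu$. In case (a), Corollary 6.3 now gives $x^K\in E_K$.

For case (b), let $j\le k$ and $\|v\|_k<1$. Choose the sign of $v$ so that $c^\top v\le0$. Since $c^\top\hat x^k\le c^\top\hat x^j$ and $\nabla\Psi(\hat x^j)=-c/\mu_j$, property (S3) applies at $\hat x^j$ to both $\hat x^k$ and $\hat x^k+v$. Thus $\|v\|_j\le6\nu$, which means that $H_j\preceq36\nu^2H_k$.

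As $K\ge n$, Assumption 1(c) holds with $\Lambda=72\nu^2K$. Consequently,
$$
\delta\mathcal N(\Lambda)\le C\left(\frac{\nu^{3/2}L}{\sqrt K}+\frac{n\sqrt\nu\,L\log(2+72\nu^2K)}K\right).
$$
The right side decreases in $K$, and it is at most $c_0$ in the stated range if $C_2$ is large. Theorem 6.2 gives $x^K\in E_K$.

In both cases, (S2) and (S4) bound the final error by $(\nu+\sqrt\nu/4)\mu_K\le\varepsilon$. □

Each iteration needs one new gradient of $\Psi$. If the inverse of $B_k$ is stored, it needs $O(n^2)$ arithmetic operations outside the line search. The total cost of the line searches is bounded by (6.8).

### 7.2 A Lower Bound for Tracking

Corollary 6.3 tolerates $\delta$ of order $1/n$, with a long-run average of $O(\log n)$ evaluations per step. We show that this is nearly optimal, using the chain quadratic and the resisting oracle of [10, 11].

A *deterministic first-order method* may, at stage $k$, evaluate values and gradients of $f_0,\dots,f_k$ at points of its choice. It then outputs $x^k$.

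**Theorem 7.2.** *Let $n\ge16$ and $\delta\in(0,1/32]$. There is an integer $P=O(\delta^{-1}\log n)$ with the following property. For every deterministic first-order method, there is an infinite sequence of convex quadratics, starting with $f_0(x)=2\|x\|^2$, that satisfies Assumption 1(a) and (b) with $r=1$ and $H_k=\nabla^2f_k$. In each successive block of $4P$ stages, the method either makes at least $\lfloor n/8\rfloor$ evaluations or outputs some $x^k\notin E_k$.*

Thus tracking requires $\Omega(n\delta/\log n)$ evaluations per stage on average.

*Proof.* Put
$$
p=\lfloor n/2\rfloor,\qquad P=\lceil10\delta^{-1}\log(16p^2)\rceil,\qquad h=\frac{\log(16p^2)}P .
$$
We construct one block, which starts and ends with $2\|x\|^2$. The construction is then repeated.

For orthonormal vectors $u_1,\dots,u_p$, to be chosen later, write $x_j=u_j^\top x$ and
$$
Q(x)=\sum_{j<p}(x_j-x_{j+1})^2+x_p^2,\qquad f_k(x)=\tfrac12\alpha_kQ(x)+\tfrac12\lambda_k\|x\|^2-\eta_kx_1 .
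$$
For $0\le k\le P$, take
$$
(\alpha_k,\lambda_k,\eta_k)=\Big(\frac kP,\,4,\,0\Big),\qquad(\alpha_{P+k},\lambda_{P+k},\eta_{P+k})=\Big(1,\,4e^{-kh},\,\frac{2k}{P\sqrt p}\Big).
$$
The remaining $2P$ stages retrace these values in reverse order.

We first verify the assumptions. Part (a) is immediate. Since $0\le Q(x)\le4\|x\|^2$ and $h\ge2/P$, we have $e^{-h}H_k\preceq H_{k+1}\preceq e^hH_k$. Since $x_1^2\le pQ(x)$, we have $\|u_1\|_k^*\le\sqrt p$ whenever $\alpha_k=1$. It follows that $\|\hat x^k\|_k\le2$ at every stage. On $E_k$, therefore,
$$
\|\nabla f_{k+1}-\nabla f_k\|_k^*\le3(e^h-1)+2/P\le7h .
$$
Applying this at $\hat x^k$ gives $\|\hat x^{k+1}-\hat x^k\|_k\le7he^h\le\delta$. This proves (b).

We choose the vectors $u_j$ as the method runs. When the $j$-th evaluation point of the block is submitted, choose $u_j$ orthogonal to the earlier vectors and to the first $j$ points. All later vectors will also be orthogonal to these points. The answer at the $j$-th point then depends only on $u_1,\dots,u_j$.

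Stop this procedure when $\lfloor n/8\rfloor$ points have been submitted or when $x^{2P}$ is output, whichever happens first. Choose all remaining vectors orthogonal to the submitted points and, in the second case, to $x^{2P}$. This is possible because $p+\lfloor n/8\rfloor\le n$.

In the first case we are done. In the second case, $x=x^{2P}$ satisfies $x_j=0$ for some $j\le p/4$, so $x_1^2\le pQ(x)/4$. With $\eta=\eta_{2P}=2/\sqrt p$, we obtain
$$
f_{2P}(x)\ge2x_1^2/p-\eta x_1\ge-\tfrac12 .
$$
On the other hand, $\lambda_{2P}=1/(4p^2)$. At the point $\sum_j\eta(p+1-j)u_j$, the value of $f_{2P}$ is therefore at most $-\frac38\eta^2p=-\frac32$. Thus the error of $x^{2P}$ is at least one, whereas every point of $E_{2P}$ has error at most $1/2$. □

## 8 Conclusion

We have shown that a single BFGS step per parameter can follow a path of minimizers whose curvature grows without bound, with no restarts and no test for reducing the parameter. For MPSOCC with a Cartesian P matrix, this gives local R-linear convergence to regular minimizers without a nondegeneracy assumption. For self-concordant barriers, it gives a polynomial iteration bound for the unmodified update.

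Several questions remain. Theorem 6.4 is local, and it does not certify a particular ratio such as the value $\beta=0.8$ used in [20]. When $n'>0$, we have not proved that one fixed ratio works for all accuracies without the division by $\mu_k$. We also have not analyzed the full-space method with an $\ell_1$ penalty function.
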